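# How Much Can a p-Laplacian Implicit Layer Sharpen? Optimal Energy Amplification, Depth and a Phase Transition at p = 5

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit layer of the p-Laplacian regularized framelet network (pL-UFG) minimizes a smoothness penalty, yet it is credited with sharpening node features. We determine, up to a constant depending only on $p$, the largest factor by which this layer can multiply the ordinary Dirichlet energy. On graphs with at most $N$ nodes, the factor is $N^{2|p-2|/(p+1)}$ for $1\le p\le5$ and $N^{2(p-3)/(p-1)}$ for $p\ge5$, for any number of channels. We also find the optimal order for every edge budget. For single-channel features, the same bound holds for arbitrarily deep stacks of layers and for the associated non-linear diffusion. In contrast, two layers with different exponents can multiply their maximal gains.

## 1 Introduction

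The Dirichlet energy is the standard measure of how much a graph neural network (GNN) smooths its input. Its decay signals over-smoothing [4], and on heterophilic graphs one often wants layers that can raise it. Building on discrete regularization [14], Fu, Zhao and Bian [6] introduced a GNN based on a p-Laplacian regularizer. Shao et al. [11] combined the resulting implicit layer with graph framelets to obtain pL-UFG.

Shi, Shao, Guo, Zhao and Gao [12] argue that for large fidelity weight $\mu$ or small $p$, this layer amplifies the energy of the framelet output. Their argument concerns a generalized energy containing a source term, and it leaves a basic question open. The layer never increases the $p$-Dirichlet form, and for $p=2$ it is a low-pass filter. *By how much can it increase the ordinary Dirichlet energy?* Our contributions are as follows.

- We find the optimal amplification for every $p\ge1$ in terms of the numbers of nodes and edges, with no logarithmic loss and no dependence on the number of channels. The exponent has a phase transition at $p=5$.
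- We show that for every $p\neq2$, polynomial amplification already occurs on trees of maximum degree three.
- We prove that for single-channel features, depth, ReLU activations and non-linear diffusion do not improve on the order attained by one layer.
- We show that depth does help when $p$ changes between layers.

Section 2 gives the notation and the related work. Section 3 states the main theorem. Its upper bounds are proved in Sections 3.1 and 3.2, and its lower bounds in Section 3.3. Section 3.4 treats depth and diffusion, and Section 3.5 the interaction with framelets. Sections 4 and 5 discuss limitations and conclude.

## 2 Preliminaries

| Notation | Meaning |
|---|---|
| $N$, $m$ | Upper bounds on the numbers of nodes and edges, $2\le N\le m\le N^2$ |
| $c$ | Number of channels |
| $\mathbf A$, $\mathbf D=\mathrm{diag}(d_i)$ | Adjacency and degree matrices |
| $\mathbf Y$, $\mathbf F$ | Input and output of the implicit layer |
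| $y$, $u$ | $\mathbf D^{-1/2}\mathbf Y$ and $\mathbf D^{-1/2}\mathbf F$ |
| $\lesssim$, $\gtrsim$, $\asymp$ | Comparison up to positive constants depending only on $p$ |

**Graph, Dirichlet Energy and Implicit Layer.** Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple, connected and unweighted, with at least two nodes. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^c$. The $p$-Dirichlet form of a feature matrix with rows $\mathbf f_i$ is
$$\mathcal S_p(\mathbf F)=\sum_{\{i,j\}\in\mathcal E}\left|\frac{\mathbf f_i}{\sqrt{d_i}}-\frac{\mathbf f_j}{\sqrt{d_j}}\right|^p .$$
The Dirichlet energy is $\mathbf E(\mathbf F)=\mathcal S_2(\mathbf F)=\mathrm{Tr}(\mathbf F^\top\widetilde{\mathbf L}\mathbf F)$, where $\widetilde{\mathbf L}=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. For $1\le p<\infty$ and $\mu>0$, the implicit layer is
$$\mathcal P_{p,\mu}(\mathbf Y)=\operatorname*{arg\,min}_{\mathbf F}\ \mathcal S_p(\mathbf F)+\mu\|\mathbf F-\mathbf Y\|_F^2 .$$
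This is the layer of [11, 12] with the standard choice $\phi(\xi)=\xi^p$.

**Definition 1 (Energy Gain).** The gain at an input with $\mathbf E(\mathbf Y)>0$ is $\mathbf E(\mathcal P_{p,\mu}\mathbf Y)/\mathbf E(\mathbf Y)$. For a fixed $c$, let $\Gamma_p(N,m)$ be its supremum over all $\mu$, all inputs, and all graphs with at most $N$ nodes and $m$ edges.

We work in the coordinates $y,u$. Orient the edges arbitrarily, put $\nabla_eu=u_i-u_j$ for $e=(i,j)$, and write
$$S_r(u)=\sum_e|\nabla_eu|^r,\qquad \|u\|_1=\sum_i|u_i|,\qquad\|u\|_\infty=\max_i|u_i|.$$
The output $u=P_{p,\mu}y$, or $Py$ for short, is the unique minimizer of $S_p(u)+\mu\sum_id_i|u_i-y_i|^2$. Comparison with $u=y$ gives $S_p(Py)\le S_p(y)$ and shows that the minimizer is locally bounded in $(p,\mu,y)$. By uniqueness, it is continuous in these variables. Homogeneity gives
$$P_{p,\mu}(sy)=s\,P_{p,\mu s^{2-p}}(y),\qquad s>0. \tag{1}$$

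For $p>1$ set $(\mathcal Lu)_i=\sum_{j\sim i}|u_i-u_j|^{p-2}(u_i-u_j)$. Then
$$\langle\mathcal Lu,\psi\rangle=\sum_e|\nabla_eu|^{p-2}\langle\nabla_eu,\nabla_e\psi\rangle ,$$
where edges with $\nabla_eu=0$ contribute zero. The output is characterized by
$$d_i(y_i-u_i)=\tau(\mathcal Lu)_i,\qquad\tau=p/(2\mu). \tag{2}$$
We call $\|\mathcal Lu\|_1$ the *flux* of $u$.

**Earlier Energy Estimates.** Cai and Wang [4] bounded the energy gain of GCN layers, and Fu et al. [6] gave a spectral interpretation of p-Laplacian message passing. Closest to our question, Kirisits, Scherzer and Setterqvist [8, Proposition 5.4] showed that total variation denoising on a graph can create new jumps.

The only general bound on the gain that we know is elementary. By comparison of the $\ell^2$ and $\ell^p$ norms on the edges,
$$S_p(u)\le S_p(y)\quad\Longrightarrow\quad S_2(u)\le m^{|p-2|/p}S_2(y). \tag{3}$$
We will see that on dense graphs this is off by a power of $N$ for every $p\ne2$.

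Amir, Nazarov and Peres [2] found sharp exponents, with a transition at $p=3$, for a different quantity: the consensus time of asynchronous $\ell^p$-energy minimization. Their work also orders nodes by value and uses chains of independent sets as examples.

**Radial Truncation.** Truncated test functions are a standard tool for p-Laplace equations [3]. Let $\Pi_\delta$ be the projection of $\mathbb R^c$ onto the closed ball of radius $\delta$ about $0$, and let $Q_\delta=I-\Pi_\delta$. Then
$$\langle x-x',\Pi_\delta x-\Pi_\delta x'\rangle\ge\max\Big\{1,\frac{|x-x'|}{2\delta}\Big\}\,|\Pi_\delta x-\Pi_\delta x'|^2 . \tag{4}$$
To see this, write $x=\lambda a$ with $a=\Pi_\delta x$ and $\lambda=\max\{1,|x|/\delta\}$, and likewise $x'=\lambda'a'$. If $\lambda>1$, then $|a|\ge|a'|$, so $\langle a,a-a'\rangle\ge|a-a'|^2/2$. The same holds with the roles exchanged. Hence the left side of (4) is at least $\frac{\lambda+\lambda'}2|a-a'|^2$, which proves (4).

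In particular, the increments of $\Pi_\delta$ and $Q_\delta$ have non-negative inner product. Therefore
$$\langle x-x',Q_\delta x-Q_\delta x'\rangle\ge|Q_\delta x-Q_\delta x'|^2, \tag{5}$$
and $Q_\delta$ is 1-Lipschitz. Both maps act on features node by node.

## 3 Theoretical Analysis of the Implicit Layer

Define
$$B_p(N,m)=\begin{cases}N^{\frac{2|p-2|}{p+1}},&1\le p\le5,\\[2pt] N^{\frac4{p-1}}\,m^{\frac{p-5}{p-1}},&p\ge5,\end{cases}\qquad\quad \kappa(p)=\begin{cases}\frac{2|p-2|}{p+1},&1\le p\le5,\\[2pt] \frac{2(p-3)}{p-1},&p\ge5.\end{cases}$$

**Theorem 1 (Optimal Energy Amplification).** *For every $p\ge1$, uniformly in the number of channels,*
$$\Gamma_p(N,m)\asymp\min\big\{m^{|p-2|/p},\,B_p(N,m)\big\}.$$
*In particular, the supremum of the gain over graphs with at most $N$ nodes is of order $N^{\kappa(p)}$.*

The proof occupies the next three subsections.

### 3.1 Energy Behavior for p < 2

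In this range the task is to control the large gradients of the output. We first perturb the input so that its $p$-Dirichlet form becomes small. The clustering step is modelled on the treatment of high-degree nodes in additive spanners [1].

**Lemma 1 (Simplifying the Input).** *Let $1\le p<2$, $S_2(y)\le1$ and $\delta>0$. There is $z$ with $\|z-y\|_\infty\le\delta$ and $S_p(z)\le2(3N^2/\delta)^{(2-p)/3}$.*

*Proof.* Put $t=(\delta/(3N^2))^{1/3}$ and $r=1/(Nt^2)$. Call a node $i$ *crowded* if at least $r$ nodes $j$ satisfy $|y_j-y_i|\le t$. Choose a maximal set $C$ of crowded nodes whose values are pairwise more than $2t$ apart. The closed balls $B(y_i,t)$, $i\in C$, are disjoint, so $|C|\le N/r=N^2t^2$.

Call an edge *short* if $|\nabla_ey|\le t$. By maximality of $C$, a short edge with a crowded endpoint has both of its values in one ball $B(y_i,3t)$ with $i\in C$.

The map $x\mapsto a+Q_{3t}(x-a)$ is 1-Lipschitz, collapses $B(a,3t)$ to a point, and moves every point by at most $3t$. A 1-Lipschitz image of a ball lies in a ball of the same radius, so we can collapse our $|C|$ balls one after another. The composition $\Psi$ is 1-Lipschitz, is constant on each of them, and moves points by at most $3t|C|\le\delta$.

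Set $z_i=\Psi(y_i)$, and split $S_p(z)$ into three parts:

- Short edges with a crowded endpoint contribute zero.
- There are at most $Nr=t^{-2}$ other short edges, and they contribute at most $t^{p-2}$.
- The remaining edges contribute at most $t^{p-2}S_2(y)\le t^{p-2}$.

Thus $S_p(z)\le2t^{p-2}$. ∎

**Lemma 2 (Criterion for p < 2).** *Let $1<p<2$ and $S_2(y)\le1$. Suppose that, for all $\delta>0$ and all $z$ with $\|z-y\|_\infty\le\delta$,*
$$\sum_{e:\,|\nabla_eu|\ge8\delta}|\nabla_eu|^p\le20\,S_p(z). \tag{6}$$
*Then $S_2(u)\le C_0N^{\kappa(p)}$ with an absolute constant $C_0$.*

*Proof.* Let $T(s)=\sum_{|\nabla_eu|\ge s}|\nabla_eu|^p$. Lemma 1 with $\delta=s/8$ gives
$$T(s)\le120\,(N^2/s)^{(2-p)/3}.$$
We may assume $G=\max_e|\nabla_eu|>0$. From $G^p\le T(G)$ we get $G\le120N^{(2-p)/(p+1)}$. Hence
$$S_2(u)=(2-p)\int_0^Gs^{1-p}T(s)\,ds\le180\,(NG)^{2(2-p)/3}\le C_0N^{2(2-p)/(p+1)}.\qquad∎$$

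**Proposition 1.** *For $1\le p<2$, we have $S_2(Py)\le C_0N^{\kappa(p)}S_2(y)$.*

*Proof.* Constant inputs are fixed by $P$, so by (1) we may assume $S_2(y)=1$. By continuity we may assume $p>1$. We verify (6) for $u=Py$.

Let $\psi=Q_\delta(u-z)$. If $\psi_i\ne0$, it is a positive multiple of $u_i-z_i$, and $|u_i-z_i|>\delta\ge|z_i-y_i|$. Thus $\langle\psi_i,u_i-y_i\rangle\ge0$ at every node. Write $g_e=|\nabla_eu|$ and $\eta_e=|\nabla_ez|$. By (2),
$$\sum_eR_e\le0,\qquad R_e:=g_e^{p-2}\langle\nabla_eu,\nabla_e\psi\rangle .$$

Every edge satisfies $R_e\ge-2\eta_e^p$. If $g_e\le\eta_e$, this follows from $|\nabla_e\psi|\le2\eta_e$. If $g_e>\eta_e$, then (5) gives
$$\langle\nabla_eu,\nabla_e\psi\rangle\ge|\nabla_e\psi|^2-\eta_e|\nabla_e\psi|\ge-\eta_e^2/4,$$
and $g_e^{p-2}\eta_e^2\le\eta_e^p$.

If $g_e\ge\max\{8\delta,4\eta_e\}$, then $|\nabla_e\psi-\nabla_eu|\le\eta_e+2\delta\le g_e/2$, so $R_e\ge g_e^p/2$. The sum of $g_e^p$ over these edges is therefore at most $4S_p(z)$. The edges with $g_e<4\eta_e$ contribute at most $16S_p(z)$. This proves (6). ∎

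### 3.2 Energy Behavior for p > 2

In this range the task is to control the many small gradients of the output. Throughout, put
$$q=\frac{p-1}2,\qquad\sigma=\max\{3-p,0\}.$$

Karger and Levine [7] used a topological ordering to show that an acyclic integral flow of value $v$ in a simple unit-capacity graph uses $O(N\sqrt v)$ edges. The next lemma adapts their argument to sum over all gradient sizes at once.

**Lemma 3 (Flux Inequality).** *For $p>2$ and every $u$, we have $S_q(u)\lesssim N\|\mathcal Lu\|_1^{1/2}$.*

*Proof.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^c$, and put
$$a_i=\langle u_i,\xi\rangle,\qquad V=\sum_i|\langle(\mathcal Lu)_i,\xi\rangle|,\qquad\mathcal E_\xi=\{e:|\nabla_ea|\le|\nabla_eu|\}.$$
Number the nodes so that $a_1\le a_2\le\cdots$, and let $x_{ij}=(a_j-a_i)^q$ for $i<j$. Summing $\langle(\mathcal Lu)_j,\xi\rangle$ over $j>l$ gives
$$\sum_{\{i,j\}\in\mathcal E,\ i\le l<j}|u_j-u_i|^{p-2}(a_j-a_i)\le V .$$
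All terms are non-negative, and the term of an edge in $\mathcal E_\xi$ is at least $x_{ij}^2$. Summing over $l$, we get
$$\sum_{\mathcal E_\xi}(j-i)x_{ij}^2\le NV. \tag{7}$$

We claim that $\sum_{\mathcal E_\xi}x_{ij}\le2N\sqrt V$. This is clear if $V=0$. Otherwise, by (7), the edges with $(j-i)x_{ij}\ge\sqrt V$ contribute at most $N\sqrt V$.

For the other edges, fix $i$ and let $j^*>i$ be the largest index with $(j^*-i)x_{ij^*}<\sqrt V$, if there is one. Since $x_{ij}$ is non-decreasing in $j$,
$$\sum_{i<j\le j^*}x_{ij}\le(j^*-i)x_{ij^*}<\sqrt V .$$
Summing over $i$ proves the claim.

Now take expectations. The left side of the claim has mean $S_q(u)\,\mathbb E[|Z|^q\mathbf 1_{|Z|\le1}]$, with $Z$ standard normal. On the right, $\mathbb E\sqrt V\le(\mathbb EV)^{1/2}\le\|\mathcal Lu\|_1^{1/2}$. ∎

We will bound the flux of the output itself when $p\ge3$. For $2<p<3$ we bound the flux of approximations at all scales, in the spirit of non-linear interpolation [13].

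**Lemma 4 (Criterion for p > 2).** *Suppose that $b_n\to u$ and that, for all $n\ge0$,*
$$S_p(b_n)\le1,\qquad\|\mathcal Lb_n\|_1\le4\cdot2^{n\sigma}, \tag{8}$$
$$\langle\mathcal Lb_n-\mathcal Lb_{n+1},\,b_n-b_{n+1}\rangle\le2^{1-n}\big(\|\mathcal Lb_n\|_1+\|\mathcal Lb_{n+1}\|_1\big). \tag{9}$$
*Then $S_2(u)\lesssim B_p(N,m)$.*

*Proof.* Write $\kappa=\kappa(p)$. For $2<p\le5$ we have $2=\kappa q+(1-\kappa)p$, and for $p\ge5$ we have $q\ge2$. Hölder's inequality gives
$$S_2\le S_q^{\kappa}S_p^{1-\kappa}\quad(2<p\le5),\qquad S_2\le S_q^{2/q}m^{1-2/q}\quad(p\ge5). \tag{10}$$

If $p\ge3$, then $\sigma=0$. Passing to the limit in (8) and applying Lemma 3 gives $S_p(u)\le1$ and $S_q(u)\lesssim N$. The result follows from (10).

Let $2<p<3$ and $v_n=b_n-b_{n+1}$. We use the standard inequality [9]
$$\langle|x|^{p-2}x-|x'|^{p-2}x',\,x-x'\rangle\ge2^{2-p}|x-x'|^p,\qquad p\ge2 .$$
With (8) and (9), it gives $S_p(v_n)\lesssim2^{-n(p-2)}$. Since $q<1$, Lemma 3 gives
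$$S_q(v_n)\le S_q(b_n)+S_q(b_{n+1})\lesssim N2^{n(3-p)/2}.$$
As $\kappa(3-p)/2-(1-\kappa)(p-2)=-\kappa$, inequality (10) yields $S_2(v_n)\lesssim N^\kappa2^{-n\kappa}$. Likewise $S_2(b_0)\lesssim N^\kappa$. Apply the triangle inequality for $S_2^{1/2}$ to $u=b_0-\sum_nv_n$. ∎

**Lemma 5 (Small Flux).** *Let $p>2$, $\delta>0$, $S_2(y)\le1$ and $S_p(b)\le1$. Suppose that at every node with $(\mathcal Lb)_i\neq0$, we have $|y_i-b_i|\ge\delta$ and $(\mathcal Lb)_i$ is a positive multiple of $y_i-b_i$. Then $\|\mathcal Lb\|_1\le4\delta^{-\sigma}$.*

*Proof.* Put $v=y-b$, $\psi=\Pi_\delta v$, $g_e=|\nabla_eb|$ and $h_e=|\nabla_ey|$. The hypothesis gives
$$\delta\|\mathcal Lb\|_1=\langle\mathcal Lb,\psi\rangle=\sum_eg_e^{p-2}\langle\nabla_eb,\nabla_e\psi\rangle .$$
Let $\Lambda_e=\max\{1,|\nabla_ev|/(2\delta)\}$. By (4) and $|\nabla_e\psi|\le2\delta$,
$$\langle\nabla_eb,\nabla_e\psi\rangle\le h_e|\nabla_e\psi|-\Lambda_e|\nabla_e\psi|^2\le\min\Big\{2\delta h_e,\ \frac{h_e^2}{4\Lambda_e}\Big\}.$$
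If $0<g_e\le2h_e$, then $2\delta h_e\le4\delta h_e^2/g_e$. If $g_e>2h_e$, then $\Lambda_e\ge g_e/(4\delta)$. In both cases the last minimum is at most $h_e^2\min\{1,4\delta/g_e\}$. Hence
$$\delta\|\mathcal Lb\|_1\le\sum_{e:\,g_e>0}h_e^2\min\{g_e^{p-2},\,4\delta g_e^{p-3}\}.$$
For $p\le3$ this minimum is at most $(4\delta)^{p-2}\le4\delta^{p-2}$. For $p\ge3$ it is at most $4\delta$, because $g_e\le1$. Since $\sum_eh_e^2\le1$, the lemma follows. ∎

**Proposition 2.** *For $p>2$, we have $S_2(Py)\lesssim B_p(N,m)\,S_2(y)$.*

*Proof.* Again assume $S_2(y)=1$, so that $S_p(y)\le1$. Let $\delta_n=2^{-n}$, and let $b_n$ minimize the coercive convex $C^1$ function
$$S_p(b)+\mu\sum_id_i\big(|b_i-y_i|-\delta_n\big)_+^2 .$$
Comparison with $b=y$ shows that $S_p(b_n)\le1$ and that the $b_n$ are bounded. The objectives converge locally uniformly to that of the layer, so $b_n\to Py$.

The optimality condition is $\tau\mathbf D^{-1}\mathcal Lb_n=Q_{\delta_n}(y-b_n)$. Thus Lemma 5 applies and gives (8). The same condition reads
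$$b_n=y-\psi_n-\tau\mathbf D^{-1}\mathcal Lb_n,\qquad\psi_n=\Pi_{\delta_n}(y-b_n).$$
With $\rho=\mathcal Lb_n-\mathcal Lb_{n+1}$, we obtain
$$\langle\rho,b_n-b_{n+1}\rangle=\langle\rho,\psi_{n+1}-\psi_n\rangle-\tau\langle\rho,\mathbf D^{-1}\rho\rangle\le2^{1-n}\|\rho\|_1 .$$
This gives (9), and Lemma 4 completes the proof. ∎

### 3.3 Graphs with Maximal Gain

It suffices to take $c=1$, since additional zero channels stay zero.

Let $H$ be a connected graph with *levels* $V_0,\dots,V_L$, where $|V_0|=1$ and edges join only consecutive levels. Assume that its level-preserving automorphisms act transitively on each level. A *dumbbell* consists of $H$, a mirror copy of $H$, and a bridge joining the two copies of $V_0$.

Let $w_j$ be the number of edges between $V_{j-1}$ and $V_j$, with $w_0=1$ and $w_{L+1}=0$. The total degree of $V_j$ is $\nu_j=w_j+w_{j+1}$. We say that the dumbbell has *type* $(W,\ell)$, where $\ell\ge1$, if for some $J\geq0$ with $J+2\ell\le L$,
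$$w_j\ge2^j\ \ (j\le J),\qquad\sum_{j\le J}w_j\le W,\qquad w_j=W\ \ (J<j\le J+2\ell).$$

We use inputs that are constant on levels and odd under the mirror symmetry. By uniqueness, the output has the same symmetries. Write $y_j,u_j$ for the values on $V_j$, and set
$$\gamma_0=2u_0,\qquad\gamma_j=u_j-u_{j-1},\qquad I_j=w_j|\gamma_j|^{p-2}\gamma_j .$$
For $p>1$, summing (2) over $V_j\cup\dots\cup V_L$ gives
$$\tau I_j=\sum_{i\ge j}\nu_i(y_i-u_i). \tag{11}$$
Also $\|u\|_\infty\le\|y\|_\infty$, since otherwise truncation would lower the objective.

**Lemma 6 (Gain on Dumbbells).** *Consider a dumbbell of type $(W,\ell)$.*

1. *If $p>2$ and $\ell^{p-1}\le300W$, then for some $\mu$ the step input $y_j\equiv1$ has gain $\gtrsim\ell W^{(p-3)/(p-1)}$.*
2. *If $1\le p<2$, $W\ge300\ell^{p-1}$ and $L=J+2\ell$, then for some $\mu$ the ramp input $y_j=(j-J)_+/(2\ell)$ has gain at least $\ell/(288W)$.*

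*Proof.* **Part 1.** Here $S_2(y)=4$. By (11), the $I_j$ are non-negative and non-increasing, so $0\le u_0\le u_1\le\cdots$. As $\tau\to0$ we have $u\to y$. As $\tau\to\infty$ we have $S_p(u)\to0$, so $u\to0$ by oddness. Choose $\tau$ with $u_{J+2\ell}=1/2$.

For $j\le J+\ell$, equation (11) gives
$$\tau I_j\ge\sum_{i=J+\ell}^{J+2\ell-1}\frac{\nu_i}2=\ell W,\qquad\tau(I_0-I_j)\le\sum_{i<J+\ell}\nu_i\le4\ell W .$$
Thus $I_j\ge I_0/5$, and $\gamma_j\ge\gamma_0(5W)^{-1/(p-1)}$ for $J<j\le J+\ell$. On the other hand, $I_j\le I_0$ for all $j$, so
$$\frac12\le\sum_{j\le J+2\ell}\gamma_j\le\gamma_0\Big(\sum_{j\ge0}2^{-j/(p-1)}+2\ell W^{-1/(p-1)}\Big)\lesssim\gamma_0 .$$
Therefore $S_2(u)\gtrsim\ell W\cdot W^{-2/(p-1)}$.

**Part 2.** Here
$$S_2(y)=W/\ell,\qquad\sum_j\nu_j\le6\ell W,\qquad\sum_j\nu_jy_j=2\ell W .$$
Take $\tau=\ell W$. We prove the claim for $p>1$ under the weaker condition $W\ge288\ell^{p-1}$. The case $p=1$ then follows by continuity.

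By (11), $|I_j|\le12$. Hence
$$\sum_{j>J}|\gamma_j|\le2\ell(12/W)^{1/(p-1)}\le1/12 .$$
Suppose that $S_2(u)<1/288$. By Cauchy–Schwarz and $w_j\ge2^j$,
$$\sum_{j\le J}|\gamma_j|\le\sqrt{2S_2(u)}<1/12 .$$
Then $|u_j|\le1/6$ for all $j$, and (11) gives $I_0\ge1$. So the bridge alone has energy $\gamma_0^2\ge1$, a contradiction. ∎

**Proof of Theorem 1.** The upper bound follows from (3) and Propositions 1 and 2. Letting $\mu\to\infty$ shows $\Gamma_p\ge1$. This settles $p=2$, and every case in which the claimed order is bounded.

Let $p\neq2$. For $k\ge2$, the *dense dumbbell* has $|V_j|=k$ for $1\le j\le L=2\ell+1$, and all edges between consecutive levels. It has type $(k^2,\ell)$ with $J=1$, at most $7k\ell$ nodes, and at most $7k^2\ell$ edges.

First take
$$\lambda=\min\{N^{2/(p+1)},m^{1/p}\},\qquad\ell=\lfloor\lambda/3000\rfloor,\qquad k=\lceil18\ell^{(p-1)/2}\rceil .$$
If $\ell\ge1$, then $324\ell^{p-1}\le k^2\le361\ell^{p-1}$, and both budgets are respected. Lemma 6 gives $\Gamma_p\gtrsim\lambda^{|p-2|}$. This bound is trivial if $\ell=0$. It proves the theorem when $p\le5$, and also when $m\le N^{2p/(p+1)}$.

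It remains to treat $p>5$ and $m\ge N^{2p/(p+1)}$. Take $\ell=\lfloor N^2/m\rfloor$ and $k=\lfloor m/(7N)\rfloor$. If $k<2$, then $N$ is bounded. Otherwise both budgets are respected, and $\ell^{p-1}\le(m/N)^2\le196k^2$. Lemma 6 gives
$$\Gamma_p\gtrsim\frac{N^2}m\Big(\frac mN\Big)^{2(p-3)/(p-1)}=B_p(N,m).\qquad∎$$

**Corollary 1 (Sparse Graphs).** *On trees with at most $N$ nodes and maximum degree at most three, the supremum of the gain is of order $N^{|p-2|/p}$.*

*Proof.* The upper bound is (3). For the lower bound, let $p\ne2$ and let $W=2^{J+1}$ lie in $[300\ell^{p-1},600\ell^{p-1})$. Take for $H$ the complete binary tree with $W$ leaves, with a path of length $2\ell-1$ attached to each leaf. The dumbbell has type $(W,\ell)$ and at most $3600\ell^p$ nodes. Lemma 6 gives gain $\gtrsim\ell^{|p-2|}$. ∎

**Remark 1 (The Transition at p = 5).** The flux controls $S_{(p-1)/2}$, and this is the Dirichlet energy exactly when $p=5$. The extremal examples change at the same point. Without an edge constraint, they have about $N^{2/(p+1)}$ levels for $p<5$, and a bounded number of levels for $p>5$.

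**Remark 2 (The Roles of μ and p).** By (1), when $p\ne2$ the supremum of the gain is the same for every fixed $\mu$. The weight $\mu$ only selects the input amplitude at which a given gain occurs. For the values of $p$ tested in [12], the exponents of $N$ are as follows.

| $p$ | 1 | 1.5 | 2 | 2.5 |
|---|---|---|---|---|
| Exponent from (3) | 2 | 2/3 | 0 | 2/5 |
| Optimal exponent $\kappa(p)$ | 1 | 2/5 | 0 | 2/7 |

### 3.4 Depth and Non-Linear Diffusion

Applying Theorem 1 layer by layer gives a bound that is exponential in the depth. For one channel, the bound in fact does not grow at all.

**Theorem 2 (Independence of Depth).** *Let $c=1$ and $p\ge1$. Let $\mathcal T$ be a finite composition of ReLU activations and implicit layers with exponent $p$ and arbitrary weights $\mu$. Then*
$$\mathbf E(\mathcal T\mathbf Y)\lesssim\min\big\{m^{|p-2|/p},B_p(N,m)\big\}\,\mathbf E(\mathbf Y).$$
*The same bound holds at all times for the p-Laplacian diffusion $\dot{\mathbf F}\in-\frac1p\partial\mathcal S_p(\mathbf F)$, $\mathbf F(0)=\mathbf Y$.*

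*Proof.* ReLU commutes with $\mathbf D^{1/2}$, so we may work in the coordinates $y,u$. For $p>1$ we use three properties:
$$S_p(\mathcal Ty)\le S_p(y),\qquad\|\mathcal Ty-\mathcal Ty'\|_\infty\le\|y-y'\|_\infty,\qquad\|\mathcal L\mathcal Ty\|_1\le\|\mathcal Ly\|_1 . \tag{12}$$
Such properties are classical for the scalar p-Laplacian (see [10] for the graph setting). We check them for each factor of $\mathcal T$. The first is clear.

For a layer, let $u=Py$ and $u'=Py'$. At a node maximizing $u-u'$ we have $(\mathcal Lu)_i\ge(\mathcal Lu')_i$, so (2) gives $u_i-u_i'\le y_i-y_i'$. By symmetry, the second property follows.

Next let $s=\operatorname{sign}(y-u)=\operatorname{sign}(\mathcal Lu)$. On each edge, $\nabla_es$ is zero or has the sign of $\nabla_ey-\nabla_eu$. Hence $\|\mathcal Lu\|_1=\langle\mathcal Lu,s\rangle\le\langle\mathcal Ly,s\rangle\le\|\mathcal Ly\|_1$.

For ReLU, the second property is clear. We have $(\mathcal Ly_+)_i\le(\mathcal Ly)_i$ where $y_i>0$, and $(\mathcal Ly_+)_i\le0$ elsewhere. Both vectors sum to zero, so the $\ell^1$ norm of each is twice the sum of its positive entries. This gives the third property.

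The bound $m^{|p-2|/p}$, and with it the case $p=2$, now follows from (3). For the bound $B_p$, normalize $S_2(y)=1$ using (1), and put $u=\mathcal Ty$.

Let $1<p<2$ and $\|z-y\|_\infty\le\delta$. By (12), an edge with $|\nabla_eu|\ge8\delta$ has $|\nabla_e\mathcal Tz|\ge\frac34|\nabla_eu|$. Since $S_p(\mathcal Tz)\le S_p(z)$, condition (6) holds and Lemma 2 applies. The case $p=1$ follows by continuity.

Let $p>2$, and let $z_n$ minimize $S_p$ subject to $\|z_n-y\|_\infty\le2^{-n}$. Then $S_p(z_n)\le1$. If $(\mathcal Lz_n)_i\ne0$, the constraint at $i$ is active and $(y-z_n)_i$ has the sign of $(\mathcal Lz_n)_i$. Lemma 5 therefore gives $\|\mathcal Lz_n\|_1\le4\cdot2^{n\sigma}$.

By (12), the features $b_n=\mathcal Tz_n$ converge to $u$ and satisfy (8). They also satisfy $\|b_n-b_{n+1}\|_\infty\le2^{1-n}$, which gives (9). Lemma 4 applies.

Finally, the exponential formula [5] states that the gradient flow of a finite convex function $\Phi$ is $\mathbf F(t)=\lim_n(I+\frac tn\partial\Phi)^{-n}\mathbf Y$. For $\Phi=\mathcal S_p/p$, each factor is the implicit layer with $\mu=pn/(2t)$. The bound passes to the limit. ∎

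The use of a single exponent in Theorem 2 is essential.

**Proposition 3 (Changing the Exponent).** *Let $p>2$. The supremum of the gain of $\mathcal P_{p,\mu_2}\circ\mathcal P_{1,\mu_1}$, over all weights, inputs and graphs with at most $N$ nodes, is of order $N^{1+\kappa(p)}$.*

*Proof.* Since $\kappa(1)=1$, the upper bound is Theorem 1 applied twice.

For the lower bound, let $n$ be large. Take the dense dumbbell from the proof of Theorem 1 with budgets $(n,n^2)$, so that $k\ge3$. Extend each half by $n$ levels of two nodes and then two levels of $n$ nodes, joining consecutive levels completely. The new dumbbell has the same type and at most $9n$ nodes, and $w_j\ge3$ for $1\le j\le L$.

Let $y$ vanish on the old levels, rise linearly from $0$ to $1$ along the two-node levels, and equal $1$ on the last two levels. Then $S_2(y)=8/(n-1)$. Put $M=\sum_j\nu_j$. The last two levels have total degree at least $2n^2$, and the others at most $n^2/2+O(n)$. Hence
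$$\tau:=\sum_j\nu_j(y_j-\tfrac14)\ge M/4 .$$
Define $I_j=\tau^{-1}\sum_{i\ge j}\nu_i(y_i-\frac14)$. Then $I_0=1$, and $|I_j|\le3\le w_j$ for $1\le j\le L$.

Assign the value $I_j/w_j$ to each edge directed from $V_j$ to $V_{j-1}$, and the value $1$ to the bridge directed out of $V_0$. Extend the assignment oddly to the mirror copy. These values are subgradients of $|\cdot|$ at the edge differences of the step $u_j\equiv\frac14$. Their net outflow at each node $i$ is $d_i(y_i-u_i)/\tau$. This is the optimality condition for $p=1$ and $\mu_1=1/(2\tau)$, so the first layer outputs exactly that step.

By part 1 of Lemma 6 and (1), a suitable second layer then produces energy $\gtrsim n^{\kappa(p)}$. The total gain is $\gtrsim n^{1+\kappa(p)}$. ∎

### 3.5 Interaction with the Framelet Convolution

The controlled models of [12] precede the implicit layer by a filter
$$\mathcal K_\theta=\mathcal W_0^\top\mathcal W_0+\theta\,\mathcal W_1^\top\mathcal W_1,\qquad\mathcal W_r=g_r(\widetilde{\mathbf L}),\qquad g_0^2+g_1^2=1 .$$
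Their low-frequency setting is $\theta<1$, and their high-frequency setting is $\theta>1$.

**Corollary 2 (Gain of a pL-UFG Block).** *For $\theta>0$, the supremum of the gain of $\mathcal P_{p,\mu}\circ\mathcal K_\theta$ lies between $\min\{1,\theta\}^2\,\Gamma_p(N,m)$ and $\max\{1,\theta\}^2\,\Gamma_p(N,m)$.*

*Proof.* The matrix $\mathcal K_\theta$ is a function of $\widetilde{\mathbf L}$ with eigenvalues between $1$ and $\theta$. It is therefore invertible, and it changes $\mathbf E$ by a factor between $1$ and $\theta^2$. ∎

**Remark 3 (Sharpening Does Not Prevent Over-smoothing).** For $p\ne2$, even a block in the low-frequency setting can raise the energy by a power of $N$. This rise is temporary. Suppose that $0<\theta<1$ and that $g_1$ vanishes on $[0,2]$ only at $0$. Then $\mathcal K_\theta$ contracts the distance to $\ker\widetilde{\mathbf L}$ by a factor smaller than one. The implicit layer fixes this kernel and, being a proximal map, is non-expansive. Repeating the block therefore drives $\mathbf E$ to zero geometrically.

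## 4 Limitations and Future Studies

Our results concern the worst case over graphs and inputs, so they do not predict the gain on a given dataset. They apply to the exact minimizer with $\phi(\xi)=\xi^p$. We have not treated other choices of $\phi$, or truncations of the message passing solver.

Theorem 2 is proved for one channel, and hence also when channels are regularized separately. For deep stacks with coupled channels, (3) still holds and is optimal when $m\le N^{2p/(p+1)}$. On denser graphs, we do not know whether depth and channel coupling together can exceed the order $B_p(N,m)$.

## 5 Concluding Remarks

The p-Laplacian implicit layer can raise the Dirichlet energy for every $p\ne2$, and its largest gain on $N$ nodes has order $N^{\kappa(p)}$. The extremal examples use opposite mechanisms on the two sides of $p=2$. For $p<2$, the layer concentrates a gentle ramp into a jump across a bottleneck. For $p>2$, it spreads such a jump over many edges. For single-channel features, repeating layers with one exponent does not improve the order, while a total variation layer followed by a layer with $p>2$ attains the product of the two orders.
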